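# ON THE WORST-CASE COMPLEXITY OF THE PARAMETER-ADJUSTING LEVENBERG-MARQUARDT METHOD FOR SMOOTH LEVEL-BOUNDED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how many iterations the parameter-adjusting Levenberg-Marquardt (PALM) method of Qi, Xiao and Zhang needs to bring the gradient of $\frac12\|F\|^2$ below $\varepsilon$. We assume that $F:\mathbb R^n\to\mathbb R^m$ has $r\ge2$ bounded derivatives near a bounded level set. With the dimensions and these bounds fixed, and for $m\ge2$, the worst case has exact order $\varepsilon^{-2}$ if $r<n$, $\varepsilon^{-2}/\log^n(1/\varepsilon)$ if $r=n$, and $\varepsilon^{-1-(n-1)/(r-1)}$ if $r>n$. Every level-bounded $C^\infty$ problem takes $O(\varepsilon^{-1-\delta})$ iterations for each $\delta>0$. For $m=1$, $n\ge2$ and $r\ge3$, the three formulas hold with $n-1$ in place of $n$, up to logarithmic factors. The case $r=n$ rests on a sharp quantitative Morse-Sard theorem at the critical smoothness. We also find the exact order for regularization methods of order $q\le r-1$ with exact steps and a fixed, sufficiently large parameter.

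*2020 Mathematics Subject Classification.* Primary: 90C30, 65K05; Secondary: 90C60, 58K05.

*Key words and phrases.* Nonlinear equations, Levenberg-Marquardt method, worst-case complexity, Morse-Sard theorem.

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. A standard approach to the system

$$F(x)=0 \tag{1}$$

is to minimize $f(x):=\frac12\|F(x)\|^2$. At an iterate $x_k$, write

$$f_k=f(x_k),\quad F_k=F(x_k),\quad \nabla f_k=JF(x_k)^TF_k,\quad B_k=JF(x_k)^TJF(x_k).$$

The Levenberg-Marquardt (LM) method [11, 12] uses the trial step

$$p_k=-[B_k+\mu_kI]^{-1}\nabla f_k. \tag{2}$$

In the parameter-adjusting LM (PALM) method of Qi, Xiao and Zhang [16], the parameter $\mu_k$ is raised or lowered by a ratio test and has no positive lower bound. They study its global convergence when the level set of $f$ is bounded, and their experiments stop when $\|\nabla f_k\|\le\varepsilon$. We ask how many iterations this takes, with no nonsingularity or error bound condition.

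For LM methods with a Lipschitz Jacobian, the known bound is $O(\varepsilon^{-2})$; see Ueda and Yamashita [17] and Zhao and Fan [23]. Gratton, Sim and Toint [9] refined bounds of this type to $o(\varepsilon^{-2})$ for each fixed problem. The exponent 2 is usually regarded as sharp. However, the slow iterates constructed by Cartis, Gould and Toint [8] travel to infinity. The lower bounds of Carmon et al. [7], and those of Yudin and Gasnikov [22] for Gauss-Newton-type methods, use a dimension that grows as $\varepsilon\to0$. None of these examples is a level-bounded problem of fixed size and dimension. In low dimension, better bounds are known for specially designed search procedures [6, 18]. For LM methods, better rates are known under a Łojasiewicz inequality [1], which smooth functions need not satisfy.

We show that the answer depends on how the number $r\ge2$ of derivatives compares with the number $n$ of unknowns. For $0<\varepsilon\le1/2$, define

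$$\Lambda_{n,r}(\varepsilon)=\begin{cases}\varepsilon^{-1},& r<n,\\ \varepsilon^{-1}\big(\log\frac1\varepsilon\big)^{-n},& r=n,\\ \varepsilon^{-(n-1)/(r-1)},& r>n.\end{cases} \tag{3}$$

We fix the dimensions and a sufficiently large bound on the level set and on the derivatives of $F$ up to order $r$ (Assumption 1). Constants may depend on these data, and the slow examples depend on $\varepsilon$.

First, for $m\ge2$ the worst-case number of PALM iterations is $\Theta(\varepsilon^{-1}\Lambda_{n,r}(\varepsilon))$ in exact arithmetic. Thus the order $\varepsilon^{-2}$ is attained if and only if $r<n$, and the exponent tends to 1 as $r\to\infty$. For $m\ge n+1$, the lower bound holds for every choice of the parameters $\mu_k$. Second, for one equation with $n\ge2$ and $r\ge3$, the worst case is $\varepsilon^{-1}\Lambda_{n-1,r}(\varepsilon)$ up to logarithmic factors. This gain of one dimension disappears if $\mu_k$ is bounded away from zero. Third, regularization of order $q\le r-1$, with exact steps and a fixed, sufficiently large parameter, has worst case $\Theta(\varepsilon^{-1/q}\Lambda_{n,r}(\varepsilon))$. For $r\ge n$ this improves the bound $O(\varepsilon^{-1-1/q})$ of [3, 14].

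The upper bounds come from counting the values that $f$ takes at nearly stationary points. The critical values of a $C^n$ function on $\mathbb R^n$ have measure zero [13], and $C^{n-1,1}$ suffices [2]. Yomdin [20] proved a quantitative version, which is what we need for $r>n$. At $r=n$ his estimate gives no decay. We prove that the nearly critical values then have measure $O(\log^{-n}(1/\varepsilon))$, and that this is sharp. We know of no earlier statement of this rate; qualitative results at this smoothness are in [2, 4]. The lower bounds adapt the arcs of critical points of Whitney [19] and Norton [15]. They also use the idea of [8] of building the function around prescribed iterates.

Section 2 recalls PALM. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats a single equation, and Section 6 treats modified and higher-order methods.

## 2. The parameter-adjusting LM method.

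The model and the ratio are

$$m_k(p)=f_k+\nabla f_k^Tp+\tfrac12p^TB_kp,\qquad \rho_k=\frac{f_k-f(x_k+p_k)}{m_k(0)-m_k(p_k)}.$$

**Algorithm 1 (PALM [16]).** Choose $x_0$, $\mu_0>0$ and $\eta\in[0,1/4)$. For $k=0,1,2,\dots$, while $\nabla f_k\ne0$:

1. Compute $p_k$ from (2), and compute $\rho_k$.
2. Put $\mu_{k+1}=4\mu_k$ if $\rho_k<1/4$, $\mu_{k+1}=\mu_k/2$ if $\rho_k>3/4$, and $\mu_{k+1}=\mu_k$ otherwise.
3. Put $x_{k+1}=x_k+p_k$ if $\rho_k>\eta$, and $x_{k+1}=x_k$ otherwise.

Let $N(\varepsilon)$ be the first $k$ with $\|\nabla f_k\|\le\varepsilon$. We call iteration $k$ *successful* if $\rho_k\ge1/4$. From (2),

$$\|p_k\|\le\frac{\|\nabla f_k\|}{\mu_k},\qquad -\nabla f_k^Tp_k\ge\max\Big\{\mu_k\|p_k\|^2,\ \frac{\|\nabla f_k\|^2}{\|B_k\|+\mu_k}\Big\}, \tag{4}$$

$$-\tfrac12\nabla f_k^Tp_k\le m_k(0)-m_k(p_k)\le-\nabla f_k^Tp_k. \tag{5}$$

Hence every successful iteration satisfies

$$f_k-f_{k+1}\ge\frac{\|\nabla f_k\|^2}{8(\|B_k\|+\mu_k)}. \tag{6}$$

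We write $\mathbb B_M=\{x:\|x\|\le M\}$, use operator norms for derivatives, and denote Lebesgue measure by $|\cdot|$.

**Assumption 1.** For an integer $r\ge2$ and a number $M\ge1$, the mapping $F$ is $C^r$, the level set $L(x_0)=\{x:f(x)\le f(x_0)\}$ lies in $\mathbb B_M$, and $\|D^jF\|\le M$ on $\mathbb B_{M+1}$ for $0\le j\le r$.

Every level-bounded $C^r$ problem satisfies this assumption for some $M$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $n,r,M,\mu_0$ and other fixed parameters, but not on $\varepsilon$ or on the particular problem.

**Lemma 2.1.** *Under Assumption 1, there is a constant $\bar\mu$ with $\mu_k\le\bar\mu$ for all $k$. If $S$ of the first $k$ iterations are successful, then $k\le\frac32S+C$.*

**Proof.** All iterates lie in $L(x_0)$. If $\mu_k\ge M^2$, then $\|p_k\|\le1$, so $|f(x_k+p_k)-m_k(p_k)|\le C\|p_k\|^2$. By (4) and (5), $|\rho_k-1|\le C/\mu_k$. Thus $\mu_k$ is not increased once it exceeds a constant. The second claim follows from $\mu_04^{k-S}2^{-S}\le\mu_k\le\bar\mu$. $\square$

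## 3. An upper bound.

We use two known facts about polynomials $P$ of degree at most $k$ on $\mathbb R^n$.

**(Y)** (Yomdin [20]; see also [21].) Let $\gamma,w>0$. The values of $P$ at those points of a ball of radius $w$ where $\|\nabla P\|\le\gamma$ can be covered by $C(n,k)$ intervals of length $\gamma w$.

**(R)** (Brudnyi and Ganzburg [5].) If $Q$ is a cube and $X\subset Q$ has positive measure, then $\max_Q|P|\le(4n|Q|/|X|)^k\sup_X|P|$.

Until Theorem 3.5, $f$ denotes a general real function. The first lemma is the local step of Yomdin's theorem.

**Lemma 3.1.** *Let $f$ be $C^r$ with $\|D^rf\|\le M'$ on a convex set $Q$ of diameter at most $w$. Then $\{f(x):x\in Q,\ \|\nabla f(x)\|\le w^{r-1}\}$ can be covered by $C(n,r,M')$ intervals of length $w^r$.*

**Proof.** Let $P$ be the Taylor polynomial of degree $r-1$ at a point of $Q$. On $Q$ we have $|f-P|\le M'w^r$ and $\|\nabla f-\nabla P\|\le M'w^{r-1}$. Apply (Y) with $\gamma=(1+M')w^{r-1}$, enlarge the intervals by $M'w^r$ on each side, and subdivide them. $\square$

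The next lemma supplies the logarithmic gain at $r=n$.

**Lemma 3.2.** *Let $n\ge2$ and $Q_0=[0,1]^n$. Let $d:Q_0\to[0,\infty)$ be 1-Lipschitz, and let $f\in C^1(Q_0)$ satisfy $\|\nabla f\|\le d^{\,n-1}$. For $K\ge1$, put $E=\{d\le e^{-K}\}$. Then the $e^{-nK}$-neighborhood of $f(E)$ has measure at most $C(n)K^{-n}$.*

**Proof.** Let $\Phi(K)$ be the supremum of this measure over all admissible $f$ and $d$. The function $\Phi$ is nonincreasing. It is also bounded, because $E$ is covered by $O(e^{nK})$ cubes on each of which $f$ oscillates by $O(e^{-nK})$. We prove that, for each $\delta\in(0,1)$ and all $K\ge K_0(\delta)$,

$$\Phi(K)\le C(\delta K)^{-n}+C\sqrt\delta\,\Phi(K/3), \tag{7}$$

where $C$ depends only on $n$.

Put $\omega_t=d^{\,n-1}\mathbf 1_{\{d\le t\}}$. At every point, $\int_0^\infty t^{1-n}\omega_t\,\frac{dt}t\le\frac1{n-1}\le1$. Hence there is $t\in[e^{-K/2},e^{-K/4}]$ with

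$$\int_{Q_0}\omega_t\le\frac{4t^{n-1}}K. \tag{8}$$

Partition $Q_0$ into congruent cubes $Q$ of side $\ell\in[\delta Kt/2,\delta Kt]$. For large $K$ this is possible, and $\ell\ge t$. For $x,y\in Q$, let $W(x,y)$ be the integral of $\omega_t$ over the segment $[x,y]$ with respect to length. Then

$$\int_Q\int_QW(x,y)\,dx\,dy\le C\ell^{n+1}\int_Q\omega_t. \tag{9}$$

Indeed, write the points of the segment as $(1-\lambda)x+\lambda y$. Change variables in $y$ when $\lambda\ge1/2$, and in $x$ otherwise.

Let $A_Q=\{x\in Q:d(x)\le t/2\}$. Suppose that $x,y\in A_Q$ and $|f(x)-f(y)|>t^n$. If $d\le t$ on $[x,y]$, then $W(x,y)\ge|f(x)-f(y)|$. Otherwise the segment contains a piece of length at least $t/2$ on which $t/2\le d\le t$. In both cases $W(x,y)\ge(t/2)^n$.

Let $c_Q$ be a median of $f$ on $A_Q$, chosen arbitrarily if $|A_Q|=0$, and put

$$X_Q=\{x\in A_Q:|f(x)-c_Q|>t^n\}.$$

For each $x\in X_Q$, the set of $y\in A_Q$ with $|f(x)-f(y)|>t^n$ has measure at least $|A_Q|/2\ge|X_Q|/2$. Thus (9) gives $|X_Q|^2\le Ct^{-n}\ell^{n+1}\int_Q\omega_t$. There are $\ell^{-n}$ cubes, so the Cauchy-Schwarz inequality and (8) yield

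$$\sum_Q|X_Q|\le C\Big(\ell t^{-n}\int_{Q_0}\omega_t\Big)^{1/2}\le C\sqrt\delta. \tag{10}$$

Now partition each $Q$ into congruent cubes $Q'$ of side $s$ and diameter between $t/8$ and $t/4$. Consider those that meet $E$. For large $K$, each of them lies in $A_Q$, and $f$ oscillates on it by at most $t^n$.

If $Q'\not\subset X_Q$, then $f(Q')\subset[c_Q-2t^n,c_Q+2t^n]$. All these cubes together contribute at most $6t^n\ell^{-n}\le C(\delta K)^{-n}$ to the measure in question.

If $Q'\subset X_Q$, write $Q'=x+sQ_0$. The functions $y\mapsto s^{-n}f(x+sy)$ and $y\mapsto s^{-1}d(x+sy)$ satisfy the hypotheses of the lemma. So $Q'$ contributes at most $s^n\Phi(K-\log(1/s))$, which is at most $|Q'|\,\Phi(K/3)$ for large $K$. Summing and using (10) proves (7).

Finally, choose $\delta$ with $C\sqrt\delta\le3^{-n}/2$. Then $K^n\Phi(K)\le C'+\frac12(K/3)^n\Phi(K/3)$ for $K\ge K_0$, so $K^n\Phi(K)$ is bounded. $\square$

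We can now estimate the nearly critical values. The case $r>n$ below is Yomdin's theorem.

**Theorem 3.3.** *Let $r\ge2$, and let $f$ be $C^r$ with $\|D^jf\|\le M'$ on $\mathbb B_{M+1}$ for $0\le j\le r$. For $0<\varepsilon\le1/2$, the set*

$$V_\varepsilon=\{f(x):x\in\mathbb B_M,\ \|\nabla f(x)\|\le\varepsilon\}$$

*can be covered by intervals of length $\varepsilon^{r/(r-1)}$ whose total length is at most $C\varepsilon\Lambda_{n,r}(\varepsilon)$.*

**Proof.** Cover $\mathbb B_M$ by boundedly many cubes inside $\mathbb B_{M+1}$ and rescale. It is then enough to treat a function on $Q_0$ whose derivatives of order $0,\dots,r$ are bounded by 1. We may assume that $w=\varepsilon^{1/(r-1)}$ is small.

For $r<n$, cover the whole range of $f$. For $r>n$, split $Q_0$ into $O(w^{-n})$ cubes of diameter at most $w$. Lemma 3.1 gives total length $O(w^{r-n})$, as required.

Let $r=n$, and define

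$$d(x)=\max_{1\le j\le n-1}\|D^jf(x)\|^{1/(n-j)}.$$

Taylor's formula gives $\|D^jf(y)\|\le(d(x)+\|x-y\|)^{n-j}$. Hence $d$ is 1-Lipschitz, and $\|\nabla f\|\le d^{\,n-1}$. Apply Lemma 3.2 with $e^{-K}=\sqrt w$. It shows that the intervals $[iw^n,(i+1)w^n]$ that meet $f(\{d\le\sqrt w\})$ have total length $O(\log^{-n}(1/w))$.

It remains to treat $\Sigma=\{\|\nabla f\|\le w^{n-1},\ d>\sqrt w\}$. This set is empty for $n=2$, so let $n\ge3$. Partition $Q_0$ into cubes $Q$ of side $s$ comparable to $w^{3/4}$. Partition each of them into small cubes of diameter between $w/2$ and $w$.

Suppose that $Q$ contains a point $x\in\Sigma$. Let $P$ be the Taylor polynomial of $\nabla f$ at $x$ of degree $n-2$, and put $A=\max_Q\|P\|$. For some $j\le n-1$ we have $\|D^jf(x)\|>w^{(n-j)/2}$. Equivalence of norms on polynomials gives

$$A\ge cs^{j-1}w^{(n-j)/2}\ge cs^{n-2}\sqrt w,\qquad \max_Q\|DP\|\le CA/s.$$

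On $\Sigma\cap Q$ we have $\|P\|\le Cs^{n-1}\le Cw^{1/4}A$. Therefore $\|P\|\le Cw^{1/4}A$ on every small cube in $Q$ that meets $\Sigma$. Apply (R) to a component of $P$ with the largest maximum. It shows that these small cubes have total volume at most $Cw^{1/(4n)}|Q|$.

By Lemma 3.1, $f(\Sigma)$ is covered by intervals of length $w^n$ with total length $O(w^{1/(4n)})$. This is $O(\log^{-n}(1/w))$. $\square$

**Lemma 3.4.** *Let $f$ be as in Theorem 3.3, and let $1\le q\le r-1$, $\alpha>0$ and $0<\varepsilon\le1/2$. Suppose that $y_1,\dots,y_S\in\mathbb B_M$ satisfy $\|\nabla f(y_i)\|>\varepsilon$ and*

$$|f(y_i)-f(y_j)|\ge\alpha\min\{\|\nabla f(y_i)\|,\|\nabla f(y_j)\|\}^{1+1/q}\qquad(i\ne j).$$

*Then $S\le C\varepsilon^{-1/q}\Lambda_{n,r}(\varepsilon)$.*

**Proof.** Only $O(1)$ of the points have gradient norm above $1/2$. Let $G=2^{-l}>\varepsilon$ with $l\ge1$, and consider the points whose gradient norm lies in $(G/2,G]$. Their values belong to $V_G$ and are $cG^{1+1/q}$-separated. Since $G^{1+1/q}\le G^{r/(r-1)}$, Theorem 3.3 bounds their number by $CG^{-1/q}\Lambda_{n,r}(G)$. Use $\Lambda_{n,r}(G)\le C\Lambda_{n,r}(\varepsilon)$ and sum the geometric series. $\square$

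**Theorem 3.5.** *Under Assumption 1, Algorithm 1 satisfies*

$$N(\varepsilon)\le C\varepsilon^{-1}\Lambda_{n,r}(\varepsilon)\qquad(0<\varepsilon\le1/2).$$

*In particular, if $F$ is $C^\infty$ and $L(x_0)$ is bounded, then $N(\varepsilon)=O(\varepsilon^{-1-\delta})$ for every $\delta>0$.*

**Proof.** The sequence $f_k$ is nonincreasing. By (6) and Lemma 2.1, a successful iteration lowers it by at least $c\|\nabla f_k\|^2$. Lemma 3.4 with $q=1$ bounds the number of successful iterations before $N(\varepsilon)$, and Lemma 2.1 bounds the others. For the last claim, take $r$ large. $\square$

## 4. A matching lower bound.

We build a winding valley whose slope is of order $\varepsilon$ and whose length is of order $\Lambda_{n,r}(\varepsilon)$. The first lemma gives its shape. A *lattice path* is a sequence of distinct points of $\mathbb Z^n$ in which consecutive points are at distance 1.

**Lemma 4.1.** *For every large integer $R$ there is a lattice path $z_0,\dots,z_T$ in $[-R,R]^n$ such that*

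$$|a-b|\le C\|z_a-z_b\|^r\qquad(0\le a,b\le T). \tag{11}$$

*Its first $R$ edges have direction $e_1$, and at least $cR\Lambda_{n,r}(R^{1-r})$ of its edges are parallel to $e_1$.*

**Proof.** We insert gaps into Peano's curve. Put $g_j=\lceil3^{nj/r}\rceil$, $s_0=1$ and $s_{j+1}=3s_j+2g_j$. We define paths $\Pi_j$ in $[0,s_j]^n$ from the origin to the opposite corner. The path $\Pi_0$ takes the steps $e_1,\dots,e_n$.

Order $\{0,1,2\}^n$ recursively as follows. Run through the first $n-1$ coordinates forwards with $\alpha_n=0$, backwards with $\alpha_n=1$, and forwards with $\alpha_n=2$. By induction, consecutive indices $\alpha$ differ by some $\pm e_i$, and the sign is positive exactly when $\sum_{l\ne i}\alpha_l$ is even.

Place a copy of $\Pi_j$ in each cube $(s_j+g_j)\alpha+[0,s_j]^n$, reflected in coordinate $i$ exactly when $\sum_{l\ne i}\alpha_l$ is odd. The end of each copy then faces the start of the next across a gap. Join them by a straight *bridge* of length $g_j$. This defines the lattice path $\Pi_{j+1}$.

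The number $T_j$ of edges of $\Pi_j$ satisfies $T_{j+1}=3^nT_j+(3^n-1)g_j$, so $T_j\le C3^{nj}$. At least $3^{nj}$ edges are parallel to $e_1$. The side $s_j$ is comparable to $3^{nj/r}$ if $r<n$, to $(j+1)3^j$ if $r=n$, and to $3^j$ if $r>n$. Hence the largest $J$ with $s_J\le R$ satisfies $3^{nJ}\ge cR\Lambda_{n,r}(R^{1-r})$.

We check (11) for $\Pi_J$. Let $u\ne v$ be vertices and $D=\|u-v\|_\infty$. Let $j$ be the least index below $J$ with $g_j>3D$, and let $j=J$ if there is none. Then $T_j\le CD^r$, so we may assume $j<J$. The path consists of copies of $\Pi_j$ and bridges of length at least $g_j$. The cubes holding these copies are products of intervals from one family, whose gaps have length at least $g_j$. Along a bridge, one coordinate crosses a gap and the others stay in intervals of the family.

Suppose that $u$ lies on one of these bridges, at distance more than $D$ from both ends. Then the corresponding coordinate of $v$ lies in the same gap, so $v$ lies on a parallel bridge across that gap. Distinct bridges of this kind are at least $g_j$ apart in another coordinate. Hence $u$ and $v$ lie on the same bridge, at path distance $D$. The same holds with $u$ and $v$ exchanged.

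Otherwise each of $u,v$ is within path distance $D$ of a copy of $\Pi_j$. Since $3D<g_j$, it is the same copy. The path distance is then at most $T_j+2D\le CD^r$.

Finally, put the segment from $-Re_1$ to $0$ in front of $\Pi_J$. For $u$ on this segment and $v$ on $\Pi_J$, we have $\|u-v\|_\infty\ge\max\{\|u\|_\infty,\|v\|_\infty\}$. So (11) persists. $\square$

From now on, $\theta$ is a small number that is fixed before $\varepsilon$ tends to zero. We put

$$\sigma=2\varepsilon,\qquad w=(\sigma/\theta)^{1/(r-1)},\qquad R=\lfloor1/w\rfloor,$$

and use the path of Lemma 4.1. For small $\varepsilon$ we have $\sigma=\theta w^{r-1}\le\theta w$. Also $\Lambda_{n,r}(w^{r-1})\ge c_\theta\Lambda_{n,r}(\varepsilon)$. The constants in the next two lemmas do not depend on $\theta$.

**Lemma 4.2.** *Fix $C_0,\delta>0$. Let $t_0=0$ and $|t_{a+1}-t_a|\le C_0$ for $0\le a<T$. Let $h$ be $C^\infty$ on an open set $U$, with $\|D^jh\|\le C_0$ for $1\le j\le r$. Suppose that each $y\in U$ has a vertex $z_a$ with $\|y-z_a\|\le1$ and $|h(y)+t_a|\le C_0$. If $\theta$ is small enough, there is $f\in C^\infty(\mathbb R^n)$ such that:*

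*(a) $1/2\le f\le2$, $f=2$ outside $[-3,3]^n$, and $\|D^jf\|\le C(n,r)$ for $j\le r$;*

*(b) $f(wy)=1+\sigma wh(y)\le3/2$ whenever $\operatorname{dist}(y,\mathbb R^n\setminus U)>\delta$.*

**Proof.** The function $\Delta(y)=1+\min_a\|y-z_a\|$ is 1-Lipschitz. So there is a smooth partition of unity $\{\phi_\nu\}$ with bounded overlap such that $\phi_\nu$ is supported in a ball of center $y_\nu$ and radius $\Delta(y_\nu)/2$, and $\|D^j\phi_\nu\|\le C\Delta^{-j}$ [10, Section 1.4]. Let $z_{a(\nu)}$ be a vertex nearest to $y_\nu$, and put $H_0=-\sum_\nu t_{a(\nu)}\phi_\nu$.

Let $y$ lie in the support of $\phi_\nu$, and let $\|y-z_a\|\le\Delta(y)$. Then (11) gives $|t_{a(\nu)}-t_a|\le C\Delta(y)^r$. Since $\sum\phi_\nu=1$, it follows that

$$|H_0(y)+t_a|\le C\Delta(y)^r,\qquad \|D^jH_0(y)\|\le C\Delta(y)^{r-j}\quad(1\le j\le r).$$

In particular, $h-H_0$ and its first $r$ derivatives are bounded on $U$. Choose a smooth cutoff $\chi$ with bounded derivatives, supported in $U$ and equal to 1 at the points in (b). Then $H=H_0+\chi(h-H_0)$ satisfies the same derivative bounds as $H_0$. Moreover $|H|\le CR^r$ by (11).

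The function $\phi(x)=\theta w^rH(x/w)$ and its first $r$ derivatives are bounded by $C\theta\le1/2$ on $[-3,3]^n$. Take $f=2+\chi_0(\phi-1)$, where $\chi_0:\mathbb R^n\to[0,1]$ is a fixed smooth function equal to 1 on $[-2,2]^n$ and supported in $[-3,3]^n$. $\square$

The next lemma shows that short descent steps cannot leave the valley.

**Lemma 4.3.** *Let $\tau\in(0,1]$. There are $c_1,C_1>0$ such that, for small $\theta$ and $\varepsilon$, some $f$ as in Lemma 4.2(a) and some $x_0$ with $f(x_0)\le3/2$ have the following property. Suppose that the steps $d_i=x_{i+1}-x_i$, $i<k$, satisfy*

$$-\nabla f(x_i)^Td_i\ge\tau\|\nabla f(x_i)\|\|d_i\|,\qquad \|d_i\|\le c_1w,\qquad \sum_{i<k}\|d_i\|\le c_1\Lambda_{n,r}(w^{r-1}). \tag{12}$$

*Then $x_k\in[-2,2]^n$, $\|\nabla f(x_k)\|\ge0.9\sigma$, and*

$$\|D^jf(x)\|\le C_1\sigma w^{1-j}\qquad(1\le j\le r,\ \|x-x_k\|\le c_1w). \tag{13}$$

*If $\tau=1$, then also $\|\nabla f(x_k)\|\le1.2\sigma$.*

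**Proof.** Round each corner of the lattice path within distance $1/4$ of its vertex, using one fixed planar arc. This gives a smooth unit-speed curve $\Gamma:[0,\ell]\to\mathbb R^n$ with $\ell\ge T/2$. Its local shapes form a finite list, and edges without a common vertex are at least 1 apart. Hence there is a small $\delta>0$, independent of $R$, such that $s$ and $v$ are smooth functions with uniformly bounded derivatives on the tube

$$U=\{\Gamma(s)+v:\ 0<s<\ell,\ v\perp\Gamma'(s),\ \|v\|<3\delta\}.$$

On $U$ we have $\nabla s=\Gamma'(s)/(1-v^T\Gamma''(s))$ and $\nabla(\frac12\|v\|^2)=v$. These vectors are orthogonal, and we may assume $0.9\le\|\nabla s\|\le1.1$.

Put $h=-s+\frac K2\|v\|^2$, where $K=6/(\tau\delta)$ if $\tau<1$ and $K=1$ if $\tau=1$. Apply Lemma 4.2, with $t_a$ the parameter of a point of $\Gamma$ nearest to $z_a$. Take $x_0=w\Gamma(\ell/2)$, and write $y_i=x_i/w$ and $\hat d_i=d_i/w$.

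We show by induction that $\|v(y_i)\|\le\delta$ and $|s(y_i)-\ell/2|\le\ell/4$. Let $c_1\le\delta/2$, so that the next step stays in the region where Lemma 4.2(b) applies. For small $c_1$, the bound on $s$ follows from the last condition in (12) and Lemma 4.1. The bound on $v$ is immediate if $\|v(y_i)\|\le\delta/2$.

Suppose that $v=v(y_i)$ has norm greater than $\delta/2$. If $\tau<1$, then

$$Kv^T\hat d_i=\nabla h^T\hat d_i+\nabla s^T\hat d_i\le(-\tau K\delta/2+1.1)\|\hat d_i\|\le-\|\hat d_i\|.$$

If $\tau=1$, then $v^T\hat d_i=-\|\hat d_i\|\|v\|^2/\|\nabla h\|$. In both cases, for small $c_1$,

$$\|v(y_{i+1})\|^2\le\|v\|^2-c\|\hat d_i\|+C\|\hat d_i\|^2\le\|v\|^2.$$

This completes the induction. All claims now follow from $f(x)=1+\sigma wh(x/w)$. $\square$

The values of this $f$ along the curve fill an interval of length at least $c_\theta\varepsilon\Lambda_{n,r}(\varepsilon)$, at points with $\|\nabla f\|=2\varepsilon$. So Theorem 3.3 is sharp in all three cases.

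**Theorem 4.4.** *Let $n\ge1$ and $r\ge2$, and let $M$ be sufficiently large. Consider iterations $x_{k+1}=x_k+\alpha_kp_k$ with $p_k$ from (2) and $\alpha_k\in[0,1]$, in one of the following settings:*

*(i) $m\ge n+1$, and the $\mu_k\ge0$ are arbitrary;*

*(ii) $m\ge1$, and $\mu_k\ge\mu_{\min}$ for a fixed $\mu_{\min}>0$.*

*For every small $\varepsilon$ there is a problem satisfying Assumption 1 on which every such iteration has $\|\nabla f_k\|>\varepsilon$ for all $k\le c\varepsilon^{-1}\Lambda_{n,r}(\varepsilon)$.*

**Proof.** Take $f$ and $x_0$ from Lemma 4.3 with $\tau=1$. In case (i), put

$$F(x)=\sqrt{2f(x)}\ \frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}.$$

The second factor is the inverse stereographic projection, which is conformal and has norm 1. Hence $\frac12\|F\|^2=f$ and

$$JF^TJF=\frac{\nabla f\nabla f^T}{2f}+\frac{8f}{(1+\|x\|^2)^2}I.$$

In case (ii), put $F=\sqrt{2f}$. In both cases append zero components if needed. Assumption 1 holds by Lemma 4.2(a).

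At a point of $[-2,2]^n$, the step is $-\lambda_k\nabla f_k$ with $0\le\lambda_k\le C$. While (13) holds, its length is at most $C\sigma\le C\theta w$, which is at most $c_1w$ for small $\theta$. By induction, (12) holds for all $k\le c\Lambda_{n,r}(w^{r-1})/\sigma$. $\square$

Theorem 4.4 does not cover PALM on square systems. There $B_k$ is nearly singular along the valley, and $\mu_k$ may tend to zero. We use this to steer the iterates.

**Theorem 4.5.** *Let $n\ge1$, $m\ge2$ and $r\ge2$, and let $M$ be sufficiently large. For every small $\varepsilon$ there is a problem satisfying Assumption 1 on which Algorithm 1 has $N(\varepsilon)\ge c\varepsilon^{-1}\Lambda_{n,r}(\varepsilon)$. Hence the worst case of $N(\varepsilon)$ is $\Theta(\varepsilon^{-1}\Lambda_{n,r}(\varepsilon))$.*

**Proof.** Call a maximal string of consecutive edges parallel to $e_1$ a *run*. Distinct runs are at least 1 apart. The end of one run and the start of the next have the same first coordinate.

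On the $1/3$-neighborhood of each run, let $h$ be the affine function of the first coordinate that equals $-a$ at the vertices $z_a$ of that run. Apply Lemma 4.2 with $t_a=a$, $\delta=1/12$ and $\theta\le1/10$. We now scale the runs by $w$. Within distance less than $w/4$ of a run with direction $\pm e_1$, the function $f$ is affine with gradient $\mp\sigma e_1$.

We shall add small bumps to $f$ that leave its values at the iterates unchanged. Put $x_0=wz_0$ and

$$F(x)=\sqrt{2f(x)}\,(\cos e_1^Tx,\ \sin e_1^Tx,\ 0,\dots,0),$$

so that $B_k=\nabla f_k\nabla f_k^T/(2f_k)+2f_ke_1e_1^T$. If $\nabla f_k=\mp\sigma e_1+u$ with $u\perp e_1$, the Sherman-Morrison formula gives

$$p_k=\pm\frac{\beta\sigma}{2f_k+\mu_k}e_1-\frac\beta{\mu_k}u,\qquad \frac1\beta=1+\frac{\sigma^2}{2f_k(2f_k+\mu_k)}+\frac{\|u\|^2}{2f_k\mu_k}. \tag{14}$$

We arrange inductively that $\rho_k\ge1$ and $\beta\ge1/2$ at every step. Then $\mu_k=2^{-k}\mu_0$. The first coordinate moves in the direction of the current run by an amount between $c_2\sigma$ and $\sigma\le w/10$, where $c_2=1/(6+2\mu_0)$.

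Suppose that $x_k$ lies on the line of a run, before its end. We keep $u=0$, so the step follows this line. The actual reduction is $-\nabla f_k^Tp_k$, and $\rho_k\ge1$ by (5). The first run takes at least $1/(2\sigma)$ steps. After it, $\mu_k\le\sigma^{r+1}$ if $\varepsilon$ is small.

Now let $x_k$ be the first iterate at or beyond the end of a run other than the last. Let $v\perp e_1$ be the vector from its line to the line of the next run, so that $\|v\|\le C$. Take $u=-\lambda\mu_kv$ with $\lambda\in[1,2]$. Then $\beta\in[1/2,1]$ in (14), and by continuity some $\lambda$ gives $\lambda\beta=1$. Add to $f$ the bump

$$u^T(x-x_k)\,\chi\Big(\frac{x-x_k}{c_2\sigma}\Big),$$

where $\chi$ is a fixed cutoff equal to 1 near the origin and supported in $\mathbb B_{1/2}$. Its derivatives up to order $r$ are $O(\sigma)$. Its support contains no other iterate and meets no other bump. So the earlier iterations are unchanged, and Assumption 1 holds for the final $F$.

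By (14), $x_{k+1}$ lies on the line of the next run, within $w/5$ of its start. At least one edge has been skipped, so the actual reduction is at least $(1-\frac1{10}-\frac15)\sigma w\ge7\sigma^2$. The predicted reduction is at most

$$-\nabla f_k^Tp_k\le\sigma^2+4\mu_k\|v\|^2\le2\sigma^2.$$

Thus $\rho_k\ge1$, and the induction continues.

The gradient norm is at least $\sigma>\varepsilon$ at all these iterates. A run with $l$ edges takes at least $(l-\frac15)w/\sigma$ steps. Lemma 4.1 now gives the lower bound, and Theorem 3.5 gives the upper bound. $\square$

## 5. A single equation.

For $m=1$, the matrix $B_k$ cannot slow the method down for long. Slow progress then requires a large $\mu_k$. The ratio test keeps $\mu_k$ large only where $\nabla^2f$ is large, and nearly stationary points of this kind lie close to hypersurfaces.

**Theorem 5.1.** *Let $m=1$, $n\ge2$, $r\ge3$ and $\gamma=\min\{2,\,1+\frac{n-2}{r-1}\}$. Under Assumption 1, Algorithm 1 satisfies*

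$$N(\varepsilon)\le C\varepsilon^{-\gamma}\log^2(1/\varepsilon)\qquad(0<\varepsilon\le1/2).$$

*If $M$ is sufficiently large, then for every small $\varepsilon$ some such problem has $N(\varepsilon)\ge c\varepsilon^{-1}\Lambda_{n-1,r}(\varepsilon)$.*

**Proof.** *Upper bound.* By Theorem 3.5, it suffices to prove the bound with exponent $1+\frac{n-2}{r-1}$. Consider the iterations $k<N(\varepsilon)$. Since $m=1$, we have $\|\nabla f_k\|^2=2f_k\|B_k\|$, so both $f_k$ and $\|B_k\|$ are at least $c\varepsilon^2$.

By (6), a successful iteration with $\mu_k\le\|B_k\|$ gives $f_{k+1}\le\frac78f_k$. There are only $O(\log(1/\varepsilon))$ such iterations. Since $\rho_k>3/4$ halves $\mu_k$, every string of consecutive iterations with $\rho_k>3/4$ also has length $O(\log(1/\varepsilon))$.

Call a successful iteration $k\le N(\varepsilon)-2$ *marked* if $\min\{\rho_k,\rho_{k+1}\}\le3/4$. Each maximal string as above ends in a marked iteration or at $N(\varepsilon)-1$. By Lemma 2.1,

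$$N(\varepsilon)\le C\log(1/\varepsilon)\,\big(1+\#\{\text{marked iterations}\}\big). \tag{15}$$

We claim that, for a large constant $C_2\ge1$, every marked iteration satisfies

$$\mu_k^2<C_2\|\nabla f_k\|\quad\text{or}\quad\|\nabla^2f(x_k)\|>\mu_k/10. \tag{16}$$

Suppose that both inequalities fail. The ball of radius $5\|\nabla f_k\|/\mu_k\le5\mu_k/C_2$ about $x_k$ lies in $\mathbb B_{M+1}$. On this ball, the bound on $D^3f$ gives $\|\nabla^2f\|\le\mu_k/5$. By (4) and (5), $\rho_k\ge0.9$. Hence $\mu_{k+1}=\mu_k/2$ and $\|\nabla f_{k+1}\|\le1.2\|\nabla f_k\|$. The next trial step stays in the ball, so $\rho_{k+1}\ge0.8$. Then $k$ is not marked, which proves (16).

We count the marked iterations with $\mu_k>\|B_k\|$ and $G/2<\|\nabla f_k\|\le G$, where $G=2^{-l}\le1/2$. By (6), each lowers $f$ by at least $cG^2/\mu_k$. Put $\zeta=G^{1/(r-1)}$, and note that $G\le\zeta^2$. By Lemma 3.1, a convex set of diameter at most $\zeta$ contains at most

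$$C(1+\mu\zeta/G) \tag{17}$$

of these iterates with $\mu_k\le2\mu$. Consequently, those with $\mu_k\le\sqrt{C_2}\,\zeta$ number $O(\zeta^{2-n}/G)$.

Divide the others into $O(\log(1/G))$ classes $\mu<\mu_k\le2\mu$ with $\mu\ge\sqrt{C_2}\,\zeta$. By (16), the iterates of one class lie in

$$\Sigma=\{x\in\mathbb B_M:\|\nabla f(x)\|\le G,\ \|\nabla^2f(x)\|\ge\mu/10\}.$$

Cover $\mathbb B_M$ by $O(\mu^{-n})$ balls of radius $c\mu$, on each of which $\nabla^2f$ varies by at most $\mu/20$. Suppose that one ball contains $x\in\Sigma$. Let $v$ be a unit eigenvector of $\nabla^2f(x)$ whose eigenvalue has modulus $\lambda=\|\nabla^2f(x)\|$. For $y,y'\in\Sigma$ in this ball,

$$2G\ge|v^T(\nabla f(y)-\nabla f(y'))|\ge\lambda|v^T(y-y')|-\tfrac\lambda2\|y-y'\|.$$

Since $G/\lambda\le C\zeta$, it follows that $|v^T(y-y')|\le C\zeta+\|(I-vv^T)(y-y')\|$. So the part of $\Sigma$ in this ball is covered by $O((\mu/\zeta)^{n-1})$ balls of diameter $\zeta$. By (17), the class has at most

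$$C\mu^{-n}(\mu/\zeta)^{n-1}\mu\zeta/G=C\zeta^{2-n}/G$$

members. Only $O(1)$ successful iterations have $\|\nabla f_k\|>1/2$. Summing over the classes and over $G>\varepsilon$, we find $O(\varepsilon^{-1-(n-2)/(r-1)}\log(1/\varepsilon))$ marked iterations. Now apply (15).

*Lower bound.* Let $\bar f$ and $\bar x_0$ be given by Lemma 4.3 in dimension $n-1$, with $\tau=1$. Fix a smooth $\psi\ge0$ with $\psi(y)=\mu_0y^2$ near 0 and $\psi(y)=2$ for $|y|\ge1$. Put

$$f(\bar x,y)=\bar f(\bar x)+\psi(y),\qquad F=\sqrt{2f},\qquad x_0=\big(\bar x_0,\ \sigma/(2\mu_0)\big).$$

Assumption 1 holds for large $M$. We show by induction, for $k\le c_3\Lambda_{n-1,r}(w^{r-1})/\sigma$ with a small $c_3$, that

$$\mu_k=\mu_0,\qquad 0.9\sigma\le\|\nabla\bar f(\bar x_k)\|\le1.2\sigma,\qquad 0.9\sigma\le2\mu_0|y_k|\le\sigma. \tag{18}$$

Given (18), the step is $-\nabla f_k/(\mu_0+b_k)$ with $b_k=\|B_k\|\le3\sigma^2$. It replaces $y_k$ by $-y_k(\mu_0-b_k)/(\mu_0+b_k)$, which changes $\psi$ by $O(\sigma^4)$. Using (13) with $j=2$, we obtain

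$$\rho_k=\frac{\|\nabla\bar f(\bar x_k)\|^2}{\|\nabla\bar f(\bar x_k)\|^2+4\mu_0^2y_k^2}+O(\theta)+O(\sigma^2).$$

The fraction lies in $[0.44,0.64]$. For small $\theta$ and $\varepsilon$, the step is therefore accepted and $\mu_{k+1}=\mu_0$. The points $\bar x_k$ take gradient steps of length $O(\sigma)$, so Lemma 4.3 preserves the second part of (18). Each step multiplies $|y_k|$ by a factor in $[1-C\sigma^2,1]$, and $k\le c_3\sigma^{-2}$. This preserves the third part. $\square$

For $r\ge n$, the exponent in Theorem 5.1 is strictly smaller than that in Theorem 4.4(ii). In this range, any positive lower bound on $\mu_k$ worsens the complexity of PALM on a single equation.

## 6. Modified and higher-order methods.

The modified method MPALM of [16] is Algorithm 1 with $\mu_k\|F_k\|$ in place of $\mu_k$ in (2).

**Theorem 6.1.** *Under Assumption 1, MPALM satisfies $N(\varepsilon)\le C\varepsilon^{-1}\Lambda_{n,r}(\varepsilon)$ for $0<\varepsilon\le1/2$. This order is exact when $m\ge n+1$ and $M$ is sufficiently large.*

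**Proof.** Since $\|F_k\|$ is nonincreasing, the proof of Lemma 2.1 shows that $\mu_k\|F_k\|$ is bounded. The successful iterations are then counted as in Theorem 3.5. Before termination we have $\|F_k\|\ge\varepsilon/M$, so $\mu_k\le C/\varepsilon$. This adds only $O(\log(1/\varepsilon))$ to the count in Lemma 2.1. The lower bound is Theorem 4.4(i). $\square$

Now let $f$ be a general objective, and let $P_k(p)$ be its Taylor polynomial of degree $q$ at $x_k$. Regularization of order $q$ with a fixed parameter $\kappa$ takes

$$x_{k+1}=x_k+p_k,\qquad p_k\in\operatorname*{arg\,min}_p\Big\{P_k(p)+\frac\kappa{q+1}\|p\|^{q+1}\Big\}. \tag{19}$$

This is gradient descent for $q=1$ and cubic regularization [14] for $q=2$; see [3] for general $q$.

**Theorem 6.2.** *Let $1\le q\le r-1$, let $M$ be sufficiently large, and let $\kappa\ge2M$. Consider all $f\in C^r(\mathbb R^n)$ and $x_0$ with $L(x_0)\subset\mathbb B_M$ and $\|D^jf\|\le M$ on $\mathbb R^n$ for $0\le j\le r$. The worst case of $N(\varepsilon)$ for (19) is $\Theta(\varepsilon^{-1/q}\Lambda_{n,r}(\varepsilon))$.*

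**Proof.** Taylor's theorem and the optimality of $p_k$ give the standard estimates

$$f_k-f_{k+1}\ge\frac{\kappa-M}{q+1}\|p_k\|^{q+1},\qquad \|\nabla f_{k+1}\|\le(\kappa+M)\|p_k\|^q.$$

Hence $f_i-f_j\ge c\|\nabla f_j\|^{1+1/q}$ for $i<j$, and Lemma 3.4 gives the upper bound.

For the lower bound, use Lemma 4.3 with $\tau=1/2$. While (13) holds, the optimality condition reads

$$\kappa\|p_k\|^{q-1}p_k=-\nabla f_k-e,\qquad \|e\|\le C\sigma\sum_{j=1}^{q-1}(\|p_k\|/w)^j.$$

Note that $\sigma\le\theta w^q$. If $\|p_k\|\ge w$, this condition gives $\kappa\|p_k\|\le C\theta w$, which is impossible for small $\theta$. So $\|p_k\|<w$. It follows that $\|p_k\|\le C\sigma^{1/q}\le C\theta^{1/q}w$ and $\|e\|\le C\theta^{1/q}\sigma$. For small $\theta$, the first two conditions in (12) therefore hold. The third holds for all $k\le c\sigma^{-1/q}\Lambda_{n,r}(w^{r-1})$. $\square$

## 7. Conclusions.

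On level-bounded problems with at least two equations and $r\ge2$ derivatives, we have determined the worst-case complexity of PALM up to a constant factor. The classical order $\varepsilon^{-2}$ is attained exactly when $r<n$, the range in which the Morse-Sard theorem fails. Beyond that range, each further derivative improves the bound, although the method uses only $F$ and $JF$.

Several questions remain. For one equation our bounds differ by logarithmic factors, and the cases $n=1$ and $r=2$ are not settled here. We have not determined the exact order for MPALM when $m\le n$. Finally, our slow problems depend on $\varepsilon$, and it would be useful to know the slowest rate that one fixed level-bounded $C^r$ problem can have.

## REFERENCES

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong, Local convergence of the Levenberg-Marquardt method under Hölder metric subregularity, *Adv. Comput. Math.*, **45** (2019), 2771–2806.

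[2] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.*, **117** (1993), 279–283.

[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Math. Program.*, **163** (2017), 359–368.

[4] J. Bourgain, M. V. Korobkov and J. Kristensen, On the Morse-Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$, *J. Reine Angew. Math.*, **700** (2015), 93–112.

[5] Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR-Izv.*, **7** (1973), 345–356.

[6] S. Bubeck and D. Mikulincer, How to trap a gradient flow, in *Proceedings of the 33rd Conference on Learning Theory*, PMLR, **125** (2020), 940–960.

[7] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.

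[8] C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, **20** (2010), 2833–2852.

[9] S. Gratton, C.-K. Sim and Ph. L. Toint, Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $\mathcal O(\epsilon^{-2})$, preprint, arXiv:2408.09124, 2024.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd edition, Springer, Berlin, 1990.

[11] K. Levenberg, A method for the solution of certain non-linear problems in least squares, *Quart. Appl. Math.*, **2** (1944), 164–168.

[12] D. W. Marquardt, An algorithm for least-squares estimation of nonlinear parameters, *J. Soc. Indust. Appl. Math.*, **11** (1963), 431–441.

[13] A. P. Morse, The behavior of a function on its critical set, *Ann. of Math.*, **40** (1939), 62–70.

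[14] Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.*, **108** (2006), 177–205.

[15] A. Norton, Functions not constant on fractal quasi-arcs of critical points, *Proc. Amer. Math. Soc.*, **106** (1989), 397–405.

[16] L. Qi, X. Xiao and L. Zhang, On the global convergence of a parameter-adjusting Levenberg-Marquardt method, *Numer. Algebra Control Optim.*, **5** (2015), 25–36.

[17] K. Ueda and N. Yamashita, On a global complexity bound of the Levenberg-Marquardt method, *J. Optim. Theory Appl.*, **147** (2010), 443–453.

[18] S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.*, **3** (1993), 60–80.

[19] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514–517.

[20] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495–515.

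[21] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics, 1834, Springer, Berlin, 2004.

[22] N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems, preprint, arXiv:2612.00355, 2026.

[23] R. Zhao and J. Fan, Global complexity bound of the Levenberg-Marquardt method, *Optim. Methods Softw.*, **31** (2016), 805–814.
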